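\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{question}[definition]{Question}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\sd}{\mathtt{sd}}
\newcommand{\VC}{\mathtt{VC}}
\newcommand{\LR}{\mathtt{LR}}
\newcommand{\Ind}{\mathtt{Ind}}
\newcommand{\Sec}{\operatorname{Sec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\mathbf{s}}

\title{Spherical dimension and list replicability are not local}
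\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VC dimension, the Littlestone dimension and their relatives are \emph{local}: a value of at least $d$ is witnessed on a set of points whose size is bounded in terms of $d$. We prove that no local parameter is equivalent, even up to arbitrary functions, to the spherical dimension, to the $\Z_2$-index, or to the list replicability number of total concept classes on finite domains.

This follows from an analogue of Erd\H{o}s's theorem on girth and chromatic number. For all $n$ and $k$ we construct a total class of spherical dimension at least $n$ whose restriction to any $k$ points has list replicability number at most $601$. The class disambiguates linear classifiers on the $n$-sphere, with a margin that depends on $n$ and $k$. One fixed value of $k$ refutes the conjecture of Chornomaz, Moran and Waknine that the VC dimension bounds the spherical dimension. The full theorem shows that no local lower bound on the spherical dimension can replace the VC dimension in that conjecture.
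\end{abstract}

\section{Introduction}\label{sec-intro}

A class that is hard to PAC learn has a short explanation for being hard: a shattered set. The size of this explanation depends on the amount of hardness to be certified, and not on the class. Much of learning theory looks for explanations of this kind for other tasks. Let us give the property a name.

\begin{definition}[Local parameter]\label{def-local}
Let $D$ assign a nonnegative integer to each concept class on a finite domain. We call $D$ \emph{local} if for every $d$ there is $k$ such that $D(\cH)\geq d$ implies $D(\cH|_S)\geq d$ for some set $S$ of at most $k$ points. Two parameters are \emph{equivalent} if they are bounded on the same families of classes.
\end{definition}

The VC, dual VC, Littlestone and threshold dimensions are local, and so is the star number. Locality is a quantitative form of the \emph{finite character} property of Ben-David et al.~\cite{BHMSY19}, which asks only that a witness be finite.

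Chornomaz, Moran and Waknine~\cite{CMW25} introduced the \emph{spherical dimension} $\sd(\cH)$. It is the largest dimension of a sphere that maps into the distributions realizable by $\cH$ so that opposite points receive opposite labels. They showed that it accounts for the Borsuk--Ulam lower bounds on list replicability, on convex reductions and on embeddings into extremal classes. Their main conjecture is that this topological obstruction has a short explanation too, namely that $\sd$ is equivalent to $\VC$.

We show that it has no explanation of bounded size. Below, $\LR(\cH)$ is the list replicability number~\cite{DPVV23,CMY23}. It bounds both $\sd$ and $\VC$ from above, up to a factor of two. All classes are total unless we say otherwise.

\begin{theorem}[Locally simple classes with large spheres]\label{th-main}
For all $n,k\geq 1$ there is a class $\cH$ on a finite domain such that $\sd(\cH)\geq n$, while
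\[
\LR(\cH|_S)\leq 601\qquad\text{and}\qquad \sd(\cH|_S)\leq 1199
\]
for every nonempty set $S$ of at most $k$ points.
\end{theorem}

We have not optimized the constants. What matters is that they depend on neither $n$ nor $k$.

\subsection*{What follows from the construction}

\subsubsection*{Combinatorial dimensions}

Let $\Ind(\cH)$ be the $\Z_2$-index of the sign complex of $\cH$~\cite{FHV26}, and let $\LR(\cH,\eps)$ be the list size needed for error $\eps$.

\begin{theorem}[No local characterization]\label{th-local}
Let $D$ be a local parameter that is bounded on the classes with $\LR\leq 601$. Then there is a family of classes on which $D$ is bounded and $\sd$ is unbounded.

Consequently, none of $\sd$, $\Ind$, $\LR$ and $\LR(\cdot,\eps)$, for fixed $0<\eps<1/2$, is equivalent to a local parameter.
\end{theorem}

A comparison with graph coloring explains the difference between this statement and a separation of $\sd$ from $\VC$. Triangle-free graphs of large chromatic number show that cliques do not explain the chromatic number. Erd\H{o}s's graphs of large girth~\cite{Erdos59} show that no subgraphs of bounded size explain it. Shattered sets play the part of cliques here, and Theorem~\ref{th-main} is a statement of the second kind.

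\subsubsection*{Disambiguations of linear classifiers with margin}

For $u\in\Sph^n$, consider the partial concept that is $+$ within angle $\eps$ of $u$, is $-$ within angle $\eps$ of $-u$, and is undefined elsewhere. Its margin is $\cos\eps$. Following~\cite{CMW25}, a total class \emph{disambiguates $\Sph^n$} if, for some $\eps>0$, it contains an extension of each of these concepts. The VC dimension of such disambiguations was first asked about in~\cite{AHHM21}.

\begin{corollary}\label{cor-disamb}
For every $n\geq1$ there is a disambiguation of $\Sph^n$, with $\eps$ depending on $n$, that has $\VC\leq 1200$ and $\sd\geq n$. In particular, $\sd$ is not bounded by any function of the VC and dual VC dimensions.
\end{corollary}

So all three upper bounds conjectured in~\cite{CMW25} fail. The dependence of $\eps$ on $n$ is necessary. Bourneuf, Kiladjian and Thomass\'e~\cite{BKT26} proved that for fixed $\eps$ the VC dimension of every disambiguation tends to infinity with $n$.

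\subsubsection*{Growth on finite subdomains}

If a class has infinite VC dimension, then $m$ well-chosen points witness dimension $m$. If it has infinite Littlestone dimension, they witness about $\log m$. For the spherical dimension no rate is guaranteed.

\begin{theorem}[Arbitrarily slow growth]\label{th-slow}
For every nondecreasing unbounded $g\colon\N\to\N$ there is a class $\cH$ on a countable domain such that $\sd(\cH)=\infty$ and $\LR(\cH|_S)\leq 602+g(|S|)$ for every nonempty finite $S$.
\end{theorem}

\subsection*{What is known and what remains open}

The list replicability number lies between two local parameters. It is bounded below in terms of the VC and dual VC dimensions~\cite{CMY23,CCMY24}, and above in terms of the Littlestone dimension~\cite{BLM20,CMY23}. Thresholds on finite domains show that the second bound has no converse. The spherical dimension and the $\Z_2$-index lie in the same range~\cite{CMW25,BHHLT26}. Theorem~\ref{th-local} says that a search for the right local parameter inside this range cannot succeed.

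Other general upper bounds involve the size of the class. Frick, Hosseini, Myzelev, Narnapatti and Vasileuski~\cite{FHMNV26} proved that $\Ind(\cH)=O(\log(2|\cH|)\log(2|X|))$ for a class on a domain $X$. They deduced the bound $O(\VC(\cH)\log^2|X|)$ for nontrivial classes, and left open whether $|X|$ can be removed from it. Zhang~\cite{Zhang26} proved the same product bound for $\LR$.

Our proof controls the small restrictions by learning them. It does not represent them geometrically, which suggests the following question.

\begin{question}
Does Theorem~\ref{th-main} remain true if the small restrictions must embed into extremal classes of bounded VC dimension? Does it remain true if they must have bounded sign-rank?
\end{question}

\subsection*{Paper overview}

Section~\ref{sec-prelim} collects definitions and quoted results. Section~\ref{sec-construction} builds a test for whether two points of $\R^N$ are close. The test compares one coordinate at a time, and the outcome of each comparison selects the scale of the remaining ones. Section~\ref{sec-applications} derives the theorems from two properties of this test. These properties are proved in Appendices~\ref{sec-construction-proofs} and~\ref{sec-learning-proofs}.

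\section{Preliminaries}\label{sec-prelim}

We write $[m]=\{1,\dots,m\}$. The \emph{trace} of a set $O$ on a set $Q$ is $O\cap Q$. A family of sets is \emph{nested on $Q$} if its traces on $Q$ form a chain under inclusion. We identify a row or a column of a $0/1$ matrix with the set of positions of its ones. The rows of a submatrix are nested if and only if its columns are, since both conditions say that it contains no $2\times2$ permutation matrix.

\subsection{Learning theory toolbox}

Let $\cH\subseteq\{-,+\}^X$ with $X$ finite. A \emph{sample} is a subset of $X\times\{-,+\}$. It is \emph{realizable} if some concept agrees with it. A point $x$ is \emph{positive} in a sample that contains $(x,+)$. Let $\Delta_\cH$ be the compact space of distributions on $X\times\{-,+\}$ with realizable support. The loss of a hypothesis $h$ is $L_\mu(h)=\mu\{(x,y):h(x)\neq y\}$, and $-\mu$ denotes $\mu$ with all labels reversed.

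The spherical dimension $\sd(\cH)$ is the largest $n$ for which there is a continuous $f\colon\Sph^n\to\Delta_\cH$ with $f(-u)=-f(u)$. It is $-1$ if there is no such $n$. On an infinite domain one takes the supremum over finite subdomains.

The number $\LR(\cH,\eps)$ is the least $m$ for which some learner has the following property. For each $\mu\in\Delta_\cH$ there is a list of $m$ hypotheses of loss below $\eps$ that contains the learner's output with arbitrarily high probability. The learner may be improper, and its sample size may depend on $\cH$, on $\eps$ and on the confidence. We put $\LR(\cH)=\sup_{\eps>0}\LR(\cH,\eps)$.

A cover has \emph{overlap} at most $m$ if no point lies in more than $m$ of its members. A finite cover of $\Delta_\cH$ is \emph{$\eps$-accurate} if each member has a hypothesis whose loss is at most $\eps$ throughout that member. We use four known facts about classes on finite domains.

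\begin{itemize}
\item[(F1)] $\LR(\cH)\leq m$ if and only if, for every $\eps>0$, the space $\Delta_\cH$ has an $\eps$-accurate open cover of overlap at most $m$~\cite{CMY23,CCMY24}. This is often stated for closed covers. By compactness, one passes between the two forms by shrinking or slightly thickening the sets.
\item[(F2)] $\VC(\cH)\leq\sd(\cH)+1$. If $\sd(\cH)\geq1$ and $0<\eps<1/2$, then $\sd(\cH)\leq2\LR(\cH,\eps)-3$~\cite{CMW25}.
\item[(F3)] $\sd(\cH)\leq\Ind(\cH)\leq2\LR(\cH)-1$. Here $\Ind(\cH)$ is the least $n$ for which $\Delta_\cH\cup-\Delta_\cH$ has an odd continuous map to $\Sph^n$. The first inequality is the Borsuk--Ulam theorem, and the second is from~\cite{BHHLT26}.
\item[(F4)] $\LR(\cH)$ is at most the sign-rank of $\cH$~\cite{BHHLT25}. This is needed only for Theorem~\ref{th-slow}.
\end{itemize}

\subsection{Topological toolbox}

Our only topological tool is a way of rounding a distribution on a tree to an approximate median. For a node $a$ of a rooted tree $T$, let $T_a$ consist of $a$ and its descendants.

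\begin{lemma}[Rounding on a tree]\label{lem-tree}
Let $T$ be a finite rooted tree. The simplex of distributions on the nodes of $T$ has an open cover $(W_a)_{a\in T}$ of overlap at most $2$ with the following property. If $\nu\in W_a$, then $\nu(T_a)>0$, and $\nu(T_b)<1$ for every child $b$ of $a$.
\end{lemma}

\begin{proof}
Fix $1/2<\theta_0<\theta_1<\dots<1$. For $a$ of depth $d$, let
\[
W_a=\{\nu:\ \nu(T_a)>\theta_d\text{ and }\nu(T_b)<\theta_{d+2}\text{ for every child $b$ of $a$}\}.
\]
Every $\nu$ satisfies the first inequality at the root, and it lies in $W_a$ for a deepest node $a$ at which that inequality holds. The nodes with $\nu(T_a)>1/2$ lie on one branch. Suppose that $\nu\in W_a\cap W_{a'}$, where $a$ has depth $d$ and $a'$ has depth at least $d+2$. The child $b$ of $a$ that is an ancestor of $a'$ then has $\nu(T_b)\geq\nu(T_{a'})>\theta_{d+2}$, a contradiction.
\end{proof}

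\section{A test for closeness}\label{sec-construction}

Fix a bounded set $Y\subseteq\R^N$, an integer $L\geq1$ and a real $\delta>0$. For a matrix $M\colon Y\times Y\to\{0,1\}$, let $\Sec(M)$ be the family of all its rows and columns, viewed as subsets of $Y$. For $0\leq d\leq N$ put
\[
\dist_d(y,y')=\max_{i>d}|y_i-y'_i|,
\]
with $\dist_N=0$. Given positive numbers $\bs=(s_1,\dots,s_d)$ and $\eps$, call $Q\subseteq Y$ \emph{$(\bs,\eps)$-small} if all $y,y'\in Q$ satisfy $|y_i-y'_i|\leq s_i$ for $i\leq d$, and $\dist_d(y,y')\leq\eps$.

\subsection{Cells and types}

A \emph{cell} is a \emph{vertex} $\{i\}$ or an \emph{edge} $\{i,i+1\}$, where $i\in\Z$. Two cells are \emph{compatible} if their union is a cell. Up to a common translation there are eight ordered compatible pairs $(a,b)$: three with two vertices, four with a vertex and an edge, and one with two edges. Number them from $1$ to $8$ in this order, and call the number the \emph{type} of the pair. The following facts are immediate.

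\begin{itemize}
\item[(T1)] In a pair of a given type, either cell determines the other.
\item[(T2)] If an edge in a compatible pair is replaced by one of its vertices, the pair stays compatible and its type decreases.
\item[(T3)] Every cell is compatible with at most five cells.
\end{itemize}

We round a coordinate to a cell in a way that takes earlier sets into account. Let $j\in[N]$, let $s>0$, and let $\cO$ be a finite family of subsets of $Y$. Put
\[
\gamma=\frac1{4(|\cO|+1)},\qquad r(y)=\gamma\cdot\bigl(1+|\{O\in\cO:y\in O\}|\bigr)\in[\gamma,1/4].
\]
The \emph{rounding of coordinate $j$ with spacing $s$, adapted to $\cO$}, is the map
\[
c(y)=\begin{cases}
\{i\}&\text{if }|y_j/s-i|\leq r(y)\text{ for some }i\in\Z,\\
\{\lfloor y_j/s\rfloor,\lceil y_j/s\rceil\}&\text{otherwise.}
\end{cases}
\]
A point that lies in more sets of $\cO$ is thus drawn to a vertex from further away.

\subsection{The recursion}\label{sec-recursion}

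We traverse the tree of words $w\in[8]^d$, $0\leq d\leq N$, depth first. The call at $w$ receives spacings $\bs_w=(s_1,\dots,s_d)$, a finite family $\cO_w$ of subsets of $Y$, and a number $\delta_w>0$. It returns a matrix $M_w\colon Y\times Y\to\{0,1\}$ and a number $0<\eps_w\leq\delta_w$. At the empty word we take $\cO_\varnothing=\emptyset$ and $\delta_\varnothing=\delta$.

If $d=N$, the call returns $M_w\equiv1$ and $\eps_w=\delta_w$. Otherwise it proceeds as follows.

\begin{enumerate}
\item Put $s=\delta_w/2$. Run the calls at $w1,\dots,w8$ in turn, with $\bs_{wt}=(\bs_w,s)$ and
\[
\cO_{w1}=\cO_w,\quad\delta_{w1}=\delta_w,\qquad
\cO_{w(t+1)}=\cO_{wt}\cup\Sec(M_{wt}),\quad\delta_{w(t+1)}=\frac{\eps_{wt}}{2L}.
\]
\item Let $c_w$ be the rounding of coordinate $d+1$ with spacing $s$, adapted to $\cO'_w=\cO_{w8}\cup\Sec(M_{w8})$. Let $\gamma$ be the corresponding constant.
\item Return $\eps_w=\min(\eps_{w8},\gamma s/2)$ and
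\[
M_w(u,v)=\begin{cases}
M_{wt}(u,v)&\text{if $(c_w(u),c_w(v))$ is compatible and has type $t$},\\
0&\text{if it is not compatible.}
\end{cases}
\]
\end{enumerate}

The final matrix is $M=M_\varnothing$. Its two properties are as follows.

\begin{proposition}[Invariants]\label{prop-invariants}
The recursion is well defined, and every word $w$ of length $d$ satisfies:
\begin{itemize}
\item[(I0)] $\cO_w$ is nested on every $(\bs_w,L\delta_w)$-small set.
\item[(I1)] $M_w(u,v)=1$ if $\dist_d(u,v)\leq\eps_w$, and $M_w(u,v)=0$ if $\dist_d(u,v)>\delta_w$.
\item[(I2)] $\cO_w\cup\Sec(M_w)$ is finite and is nested on every $(\bs_w,\eps_w)$-small set.
\end{itemize}
\end{proposition}

For $u\in Y$, let $h_u$ be the concept that is $+$ exactly at those $v$ with $M(u,v)=1$.

\begin{proposition}[Small submatrices]\label{prop-small}
If $R,C\subseteq Y$ are nonempty and $|R|+|C|\leq L$, then the class $\{h_u|_C:u\in R\}$ has $\LR\leq601$.
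\end{proposition}

The size bound enters for the following reason. A later call links only points that are very close in the coordinates it examines. A path of at most $L$ such links stays in a region on which the earlier matrices are nested. So inside a small submatrix, different calls interact only through chains, and chains are easy to learn. In the whole matrix the links form long paths, and this argument does not apply.

\section{Applications of the test}\label{sec-applications}

\subsection{Spheres and disambiguations}\label{sec-spheres}

\begin{proof}[Proof of Theorem~\ref{th-main} and Corollary~\ref{cor-disamb}]
Apply the construction with $Y=\Sph^n$, $N=n+1$, $L=k+2^k$ and $\delta=1/(2\sqrt N)$. Let $\mathcal D=\{h_u:u\in\Sph^n\}$ and $\eps=\eps_\varnothing\leq1/2$. By (I1), we have $h_u(v)=+$ when $\|u-v\|_2\leq\eps$, and $h_u(v)=-$ when $\|u-v\|_2>1/2$. The second case includes every $v$ with $\|u+v\|_2\leq\eps$. Hence $\mathcal D$ disambiguates $\Sph^n$.

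We obtain a sphere from this directly, by a variant of the correspondence in~\cite{CMW25}. Choose a finite set $X=-X\subseteq\Sph^n$ whose open $\eps$-balls cover the sphere. Let $\lambda_x(u)$ be proportional to $\max(0,\eps-\|u-x\|_2)$, normalized so that $\sum_{x\in X}\lambda_x(u)=1$. Writing $\mathbf 1_z$ for the point mass at $z$, put
\[
f(u)=\sum_{x\in X}\lambda_x(u)\,\frac{\mathbf 1_{(x,+)}+\mathbf 1_{(-x,-)}}2 .
\]
This map is continuous, and $h_u$ realizes $f(u)$. Since $\lambda_x(-u)=\lambda_{-x}(u)$, we have $f(-u)=-f(u)$. Thus $\cH=\mathcal D|_X$ has $\sd(\cH)\geq n$.

Let $S\subseteq\Sph^n$ have at most $k$ points. At most $2^k$ rows are needed to produce all of $\mathcal D|_S$, so Proposition~\ref{prop-small} gives $\LR(\mathcal D|_S)\leq601$. By (F2), $\sd(\mathcal D|_S)\leq1199$ and $\VC(\mathcal D|_S)\leq1200$. This proves the theorem. Taking $k=1201$ gives $\VC(\mathcal D)\leq1200$. The dual VC dimension is less than $2^{\VC+1}$~\cite{Assouad83}, so it is bounded as well.
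\end{proof}

\subsection{Local parameters}

\begin{proof}[Proof of Theorem~\ref{th-local}]
Suppose that $D<d$ on all classes with $\LR\leq601$, and let $k$ correspond to $d$ in Definition~\ref{def-local}. For each $n$, the class of Theorem~\ref{th-main} has $D<d$ on every restriction to at most $k$ points. By locality it has $D<d$ itself, while its spherical dimension is at least $n$.

By (F2) and (F3), each parameter in the second statement is bounded on the classes with $\LR\leq601$, and is unbounded on every family on which $\sd$ is unbounded. An equivalent parameter has both properties too. By the first statement it cannot be local.
\end{proof}

\subsection{Slow growth}

\begin{proof}[Proof of Theorem~\ref{th-slow}]
We first bound the sign-rank of $M$ independently of $L$. We have $M(u,v)=1$ exactly when there is $w=t_1\dots t_N$ such that, for each $i\in[N]$, the cells of $u$ and $v$ under $c_{t_1\dots t_{i-1}}$ form a pair of type $t_i$. By (T1), for fixed $w$ this condition can be written as $a_w(u)=b_w(v)$, with integer-valued $a_w$ and $b_w$. Therefore $h_u(v)$ is the sign of $1/2-\prod_w(a_w(u)-b_w(v))^2$. So the class built on $\Sph^n$ has sign-rank at most $F(n)=3^{8^{n+1}}+1$, whatever $k$ is.

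Choose $k_n$ with $g(k_n)\geq F(n)$. Let $\cH_n$ be the class of Section~\ref{sec-spheres} for $n$ and $k_n$, and place these classes on disjoint domains $X_n$. Extend each concept of $\cH_n$ by $-$ outside $X_n$, and let $\cH$ be the union. Then $\sd(\cH)=\infty$.

Let $S$ be finite and put $S_n=S\cap X_n$. If $0<|S_n|\leq k_n$, then $\LR(\cH_n|_{S_n})\leq601$. If $|S_n|>k_n$, then (F4) gives $\LR(\cH_n|_{S_n})\leq F(n)\leq g(|S|)$. The sets $U_n=\{\mu:\mu(S_n\times\{+\})>0\}$ are open and disjoint in $\Delta_{\cH|_S}$. Conditioning on $S_n$ maps $U_n$ continuously to $\Delta_{\cH_n|_{S_n}}$. Pull back the covers given by (F1), and extend their hypotheses by $-$. Add the open set on which the constant hypothesis $-$ has loss below $\eps$. The result is an $\eps$-accurate cover of overlap at most $1+\max(601,g(|S|))$.
\end{proof}

\appendix

\section{Proofs for the construction}\label{sec-construction-proofs}

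\subsection{Adapted rounding}

\begin{lemma}\label{lem-rounding}
Let $c$ be the rounding of coordinate $j$ with spacing $s$, adapted to $\cO$.
\begin{enumerate}
\item If $c(y)=c(y')$, then $|y_j-y'_j|\leq s$. If $c(y)$ and $c(y')$ are compatible, then $|y_j-y'_j|\leq3s/2$.
\item Suppose that $|y_j-y'_j|<\gamma s$ for all $y,y'\in Q$. Then there are a vertex $a$ and an edge $b\supset a$ with $c(Q)\subseteq\{a,b\}$.
\item If, in addition, $\cO$ is nested on $Q$, then so is $\cO\cup\{V\}$, where $V=\{y\in Q:c(y)=a\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x(y)=y_j/s$. The cell $\{i\}$ forces $|x(y)-i|\leq1/4$, and the cell $\{i,i+1\}$ forces $i+\gamma<x(y)<i+1-\gamma$. This gives (1).

In (2), the values of $x$ on $Q$ differ by less than $\gamma\leq1/4$. So two different vertices cannot occur, and neither can two different edges. If a vertex $\{i\}$ and an edge both occur, then all the values are within $1/2$ of $i$, and the edge contains $i$.

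For (3), let $a=\{i\}$, and suppose that $V$ is incomparable with $O\cap Q$ for some $O\in\cO$. Choose $y\in V\setminus O$ and $y'\in(O\cap Q)\setminus V$. Since $\cO$ is nested on $Q$, every member that contains $y$ also contains $y'$. The member $O$ contains only $y'$. Hence $r(y')\geq r(y)+\gamma$, and
\[
|x(y')-i|<|x(y)-i|+\gamma\leq r(y)+\gamma\leq r(y').
\]
This puts $y'$ in $V$, a contradiction.
\end{proof}

\subsection{The invariants}

\begin{proof}[Proof of Proposition~\ref{prop-invariants}]
Condition (I0) is trivial at the root. We show by downward induction on $d$ that if (I0) holds at $w$, then all three conditions hold at $w$ and at its descendants. For $d=N$ this is clear, since $\dist_N=0$ and $\Sec(M_w)=\{Y\}$.

Let $d<N$. Since $s\leq L\delta_w$, every $(\bs_{w1},L\delta_{w1})$-small set is $(\bs_w,L\delta_w)$-small. So (I0) holds at $w1$. Condition (I2) at $wt$ gives (I0) at $w(t+1)$. Thus the induction hypothesis applies to all eight children in turn. We have
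\[
\delta_w=\delta_{w1}\geq\eps_{w1}\geq\delta_{w2}\geq\dots\geq\delta_{w8}\geq\eps_{w8}\geq\eps_w,
\]
so (I1) at the children gives
\begin{equation}\label{eq-monotone}
M_{w1}\geq M_{w2}\geq\dots\geq M_{w8}\qquad\text{entrywise.}
\end{equation}

\emph{(I1).} If $\dist_d(u,v)\leq\eps_w$, then the cells of $u$ and $v$ are compatible by Lemma~\ref{lem-rounding}(2), and $M_{wt}(u,v)=1$ for every $t$. Hence $M_w(u,v)=1$. Conversely, let $M_w(u,v)=1$. Then $|u_{d+1}-v_{d+1}|\leq3s/2\leq\delta_w$ by Lemma~\ref{lem-rounding}(1), and $\dist_{d+1}(u,v)\leq\delta_w$ by (I1) at the relevant child.

\emph{(I2).} The map $c_w$ takes finitely many values because $Y$ is bounded. Row $u$ of $M_w$ is determined by $c_w(u)$ and by row $u$ of each of the eight matrices $M_{wt}$. The same holds for columns, so $\Sec(M_w)$ is finite.

Let $Q$ be $(\bs_w,\eps_w)$-small. Then $Q$ is $(\bs_{w8},\eps_{w8})$-small, so $\cO'_w$ is nested on $Q$. Take $a$, $b$ and $V$ from Lemma~\ref{lem-rounding}. The traces of $\cO'_w$ on $Q$, together with $V$ and $\emptyset$, form a chain. We claim that the trace of each row of $M_w$ belongs to this chain.

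Fix $u\in Y$. If $(c_w(u),a)$ is compatible and has type $t$, let $U$ be the trace on $Q$ of row $u$ of $M_{wt}$. Otherwise let $U=\emptyset$. Define $U'$ in the same way from $(c_w(u),b)$. Both sets lie in the chain, and $U'\subseteq U$ by (T2) and~\eqref{eq-monotone}. The trace of row $u$ of $M_w$ is therefore
\[
(U\cap V)\cup(U'\setminus V)=(U\cap V)\cup U'.
\]
A chain is closed under unions and intersections, which proves the claim. The same argument places the trace of each column in the same chain. Since $\cO_w\subseteq\cO'_w$, condition (I2) follows.
\end{proof}

We record one more consequence of the recursion. Suppose that $pt$ is a prefix of $w$, possibly equal to $w$, and that $z=pt'$. The families $\cO$ grow, and the numbers $\eps$ do not decrease, when we pass from a word to a descendant. Hence
\begin{equation}\label{eq-siblings}
t'<t\ \Longrightarrow\ \Sec(M_z)\subseteq\cO_w,
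\qquad\qquad
t'>t\ \Longrightarrow\ \delta_z\leq\frac{\eps_{pt}}{2L}\leq\frac{\eps_w}{2L}.
\end{equation}

\section{Proofs for small submatrices}\label{sec-learning-proofs}

Throughout this appendix we fix rows $R$ and columns $C$ with $|R|+|C|\leq L$, and we write $\cH=\{h_u|_C:u\in R\}$. An \emph{entry} is a pair $(u,v)\in R\times C$ with $M(u,v)=1$.

\subsection{Blocks}

Every pair $(u,v)$ follows a \emph{route} in the tree of words, starting at the root. From a word $w$ of length less than $N$, it moves to $wt$ if $(c_w(u),c_w(v))$ has type $t$, and it stops if these cells are incompatible. If the route passes through $w$, then $M(u,v)=M_w(u,v)$. The entries are exactly the pairs whose route reaches a word of length $N$. We call that word the \emph{address} of the entry, and we order addresses lexicographically.

Let $\Gamma_w$ be the bipartite graph on $R\sqcup C$ formed by the entries whose address starts with $w$. A \emph{$w$-block} is a connected component of $\Gamma_w$ that contains an entry. The word $w$ is part of the data of the block. Write $R_B$ and $C_B$ for the rows and columns of a block $B$. The \emph{children} of a $w$-block are the $wt$-blocks contained in it, for $t\in[8]$. If $|w|<N$, they partition its entries. Thus the blocks form a forest, whose leaves are the blocks with $|w|=N$.

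\begin{lemma}\label{lem-block}
Let $B$ be a $w$-block. For every proper prefix $p$ of $w$, the map $c_p$ is constant on $R_B$ and constant on $C_B$. We have $M=M_w$ on $R_B\times C_B$, and every entry in $R_B\times C_B$ belongs to $B$. Both $R_B$ and $C_B$ are $(\bs_w,L\delta_w)$-small.
\end{lemma}

\begin{proof}
All entries of $B$ have the same type at $p$, so the first statement follows from (T1) and connectedness. Hence every pair in $R_B\times C_B$ is routed through $w$, which gives the second statement. For the third, put $d=|w|$. Lemma~\ref{lem-rounding}(1) bounds the variation of the first $d$ coordinates. By (I1), the row and the column of any entry of $B$ are within $\delta_w$ in $\dist_d$. A path in $B$ uses fewer than $L$ entries.
\end{proof}

Consider a row $u\notin R_B$. By the lemma, the pairs $(u,v)$ with $v\in C_B$ follow a common route until they stop, reach $w$, or leave the path to $w$. In the last case they move to a word $pt'$, where $pt$ is a prefix of $w$ and $t'\neq t$. Call $u$ \emph{early} for $B$ if $t'<t$, and \emph{late} if $t'>t$. In the first two cases call it \emph{null}. A null row vanishes on $C_B$, because an entry routed through $w$ would put $u$ in $R_B$.

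Classify the columns outside $C_B$ in the same way, and let $E_B$ be the set of early columns. Within a row of $R_B$, the addresses of the entries are ordered as follows:
\begin{equation}\label{eq-order}
\text{entries in early columns}\ <\ \text{entries in $C_B$}\ <\ \text{entries in late columns}.
\end{equation}

\begin{lemma}[Blocks meet their surroundings in chains]\label{lem-insulation}
For every block $B$, the sets $C_B$ and $R_B$ have partitions into \emph{clusters} such that:
\begin{enumerate}
\item The early rows are nested on $C_B$.
\item The rows in $R_B$ are nested on $E_B$.
\item The trace of each late row on $C_B$ lies in one column cluster. The rows in $R_B$ are nested on each column cluster.
\item The trace of each late column on $R_B$ lies in one row cluster. The rows in each row cluster are nested on $C_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be a $w$-block and $d=|w|$. On $C_B$, an early row agrees with a row of $M_z$, where $z$ is the word at which its routes leave the path to $w$. By~\eqref{eq-siblings}, that row of $M_z$ belongs to $\cO_w$. Now (1) follows from (I0) and Lemma~\ref{lem-block}. In the same way the early columns are nested on $R_B$, which is equivalent to (2).

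Join two columns of $C_B$ if their $\dist_d$ is at most $\eps_w/L$, and let the clusters be the connected components. Each cluster is $(\bs_w,\eps_w)$-small. The rows in $R_B$ agree on $C_B$ with rows of $M_w$, so by (I2) they are nested on each cluster.

Now let $u$ be a late row whose routes leave the path at $z$. Suppose that $M(u,v)=M(u,v')=1$ with $v,v'\in C_B$. Since $|z|\leq d$, condition (I1) at $z$ and~\eqref{eq-siblings} give
\[
\dist_d(v,v')\leq\dist_{|z|}(v,v')\leq2\delta_z\leq\eps_w/L.
\]
So $v$ and $v'$ lie in one cluster. This proves (3). Exchanging rows and columns gives (4).
\end{proof}

The lemma supplies the following chains. The \emph{outer chain} of $B$ consists of the traces on $E_B$ of the rows in $R_B$. The \emph{inner chains} of $B$ consist of subsets of $C_B$, and they are of three kinds.
\begin{itemize}
\item The \emph{default chain} consists of $\emptyset$, $C_B$ and the traces of the early rows on $C_B$.
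\item The chain of a column cluster $K$ consists of the traces on $K$ of the rows in $R_B$, regarded as subsets of $C_B$.
\item The chain of a row cluster $K$ consists of the traces on $C_B$ of the rows in $K$.
\end{itemize}

\subsection{Active samples}

Fix $\eps>0$ and put $\eta=\eps/(2|C|)$. For $\mu\in\Delta_\cH$, the \emph{heavy sample} is $\sigma_\mu=\{z:\mu(z)>\eta\}$. The support of $\mu$ has at most $|C|$ elements, so a hypothesis that agrees with $\sigma_\mu$ has loss at most $\eps/2$. Let $\Delta'$ be the open set of those $\mu$ whose heavy sample has a positive column. From now on $\mu\in\Delta'$.

We use the familiar device of a random frequency threshold, which amounts to a barycentric subdivision. Let $P_\mu$ be the distribution of the realizable sample $\{z:\mu(z)>\tau\}$, where $\tau$ is uniform in $(0,\eta)$. The number $\eta P_\mu(\sigma)$ is the length of
\[
(0,\eta)\cap\bigl[\max_{z\notin\sigma}\mu(z),\ \min_{z\in\sigma}\mu(z)\bigr),
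\]
so $P_\mu$ is continuous in $\mu$. Call $\sigma$ \emph{active} for $\mu$ if $P_\mu(\sigma)>0$. This is an open condition on $\mu$. The active samples form a chain, and each of them contains $\sigma_\mu$.

For $J\subseteq S\subseteq C$, say that $J$ \emph{fits} a sample on $S$ if it contains every positive column of the sample that lies in $S$, and no negative column.

\begin{lemma}[Learning a chain]\label{lem-chain}
Let $\cC$ be a nonempty chain of subsets of $S\subseteq C$. Let $D(\cC)$ be the open set of those $\mu\in\Delta'$ for which some member of $\cC$ fits some active sample on $S$. Then $D(\cC)$ has an open cover $(D(\cC,J))_{J\in\cC}$ of overlap at most $2$, such that $J$ fits $\sigma_\mu$ on $S$ whenever $\mu\in D(\cC,J)$.
\end{lemma}

\begin{proof}
For each sample that some member of $\cC$ fits, choose one such member. Condition $P_\mu$ on these samples and push it forward by this choice. We obtain a distribution on $\cC$ that depends continuously on $\mu\in D(\cC)$. Every set in its support fits $\sigma_\mu$. View $\cC$ as a path rooted at its smallest member, and pull back the cover of Lemma~\ref{lem-tree}. If $\mu$ lies in the set indexed by $J$, then the support contains sets $J_1\subseteq J\subseteq J_2$. Since $J_1$ and $J_2$ both fit $\sigma_\mu$, so does $J$.
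\end{proof}

We apply this lemma with $S=E_B$ to the outer chain of a block $B$, and with $S=C_B$ to its inner chains.

For each realizable sample $\sigma$ with a positive column, fix a row $u(\sigma)\in R$ that agrees with it. Among the positive columns $v$ of $\sigma$, fix one for which the address of $(u(\sigma),v)$ is largest, and call it $v(\sigma)$. This assigns to $\sigma$ the entry
\[
e(\sigma)=(u(\sigma),v(\sigma)).
\]
Say that $\mu$ \emph{visits} a block $B$ if $e(\sigma)\in B$ for some active $\sigma$. Say that $\mu$ \emph{leaves} $B$ if $e(\sigma)\notin B$ for some active $\sigma$.

\begin{lemma}\label{lem-children}
A distribution visits at most $25$ children of any block.
\end{lemma}

\begin{proof}
Let $A$ be a visited $w$-block with $|w|<N$. List the active samples with $e(\sigma)\in A$ as $\sigma_1\subset\dots\subset\sigma_m$, and write $e(\sigma_i)=(u_i,v_i)$. For $i\leq j$ the row $u_j$ agrees with $\sigma_i$, so $(u_j,v_i)$ is an entry. It belongs to $A$ by Lemma~\ref{lem-block}. Hence each $c_w(u_i)$ is compatible with $c_w(v_1)$, and each $c_w(v_i)$ is compatible with $c_w(u_m)$. By (T3), the pair $(c_w(u_i),c_w(v_i))$ takes at most $25$ values.

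Suppose that it takes the same value, of type $t$, at $i<j$. Then $(u_i,v_i)$, $(u_j,v_i)$ and $(u_j,v_j)$ all lie in $\Gamma_{wt}$. So $e(\sigma_i)$ and $e(\sigma_j)$ lie in the same child.
\end{proof}

\subsection{Selecting an inner chain}

A block can have many inner chains, but each distribution needs only a few of them. We say that $\mu$ \emph{selects}:
\begin{itemize}
\item the default chain of $B$, always;
\item the chain of a column cluster $K$, if some active sample has a positive column in $C_B$ and all its positive columns in $C_B$ lie in $K$;
\item the chain of a row cluster $K$, if some active sample $\sigma$ has a late positive column and $u(\sigma)\in K$.
\end{itemize}
Each of these is an open condition on $\mu$.

\begin{lemma}\label{lem-select}
A distribution $\mu$ selects at most three inner chains of a block $B$. Suppose that $\mu$ visits $B$, and that either $B$ is a leaf or $\mu$ leaves $B$. Then:
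\begin{enumerate}
\item All positive columns of $\sigma_\mu$ lie in $C_B\cup E_B$.
\item $\mu\in D(\cC)$ for the outer chain $\cC$ of $B$.
\item $\mu\in D(\cC)$ for some inner chain $\cC$ of $B$ that $\mu$ selects.
\end{enumerate}
\end{lemma}

\begin{proof}
The active samples are nested. So two of them that select column clusters share a positive column in $C_B$, and the clusters coincide. Two of them that select row clusters share a late positive column. Both of their rows have a one in this column, so the clusters coincide by Lemma~\ref{lem-insulation}(4). Thus at most three chains are selected.

Let $\sigma$ be active with $e(\sigma)\in B$, and put $u=u(\sigma)\in R_B$. No positive column of $\sigma$ is null, since $u$ has a one in it. None is late, by~\eqref{eq-order} and the choice of $v(\sigma)\in C_B$. As $\sigma_\mu\subseteq\sigma$, this proves (1). The trace of $u$ on $E_B$ fits $\sigma$ there, which proves (2).

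We turn to (3). If $B$ is a leaf, then $M\equiv1$ on $R_B\times C_B$. In this case the member $C_B$ of the default chain fits $\sigma$. Otherwise, take an active $\sigma'$ with $e(\sigma')\notin B$, and put $u'=u(\sigma')$. If $\sigma'$ has no positive column in $C_B$, the member $\emptyset$ of the default chain fits it. So assume that it has one. Then $u'$ is not null, and three cases remain.

\emph{The row $u'$ is early.} Its trace on $C_B$ lies in the default chain and fits $\sigma'$.

\emph{The row $u'$ is late.} By Lemma~\ref{lem-insulation}(3), the positive columns of $\sigma'$ in $C_B$ lie in one cluster $K$. So $\mu$ selects the chain of $K$. Let $\sigma''$ be the smaller of $\sigma$ and $\sigma'$. It is active, the row $u$ agrees with it, and its positive columns in $C_B$ lie in $K$. Hence the trace of $u$ on $K$ fits $\sigma''$ on all of $C_B$.

\emph{The row $u'$ lies in $R_B$.} Then $v(\sigma')\notin C_B$, since otherwise Lemma~\ref{lem-block} would give $e(\sigma')\in B$. The column $v(\sigma')$ is not null, because $u'$ has a one in it. It is not early either, by~\eqref{eq-order} and because $\sigma'$ has a positive column in $C_B$. So it is late, and $\mu$ selects the chain of the cluster of $u'$. The trace of $u'$ on $C_B$ belongs to that chain and fits $\sigma'$.
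\end{proof}

\subsection{The cover}

\begin{proof}[Proof of Proposition~\ref{prop-small}]
Turn the forest of blocks into a tree $T$ by adding a root. Let $\nu_\mu$ be the distribution of the leaf that contains $e(\sigma)$, where $\sigma\sim P_\mu$. It is continuous in $\mu\in\Delta'$. Note that $\mu$ visits $B$ exactly when $\nu_\mu(T_B)>0$, and leaves $B$ exactly when $\nu_\mu(T_B)<1$.

Let $(W_A)_{A\in T}$ be the cover of Lemma~\ref{lem-tree}. The rows $u(\sigma)$ of all active samples have a one in a common column, namely any positive column of $\sigma_\mu$. So a single $\varnothing$-block carries all of $\nu_\mu$. In particular, $\nu_\mu$ never lies in the set indexed by the added root.

Consider tuples $(A,B,\cC,J,J')$ of the following form. Here $A$ is a block. If $A$ is a leaf then $B=A$, and otherwise $B$ is a child of $A$. Further, $\cC$ is an inner chain of $B$, the set $J$ belongs to $\cC$, and $J'$ belongs to the outer chain $\cC'$ of $B$. To such a tuple attach the open set
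\[
\{\mu\in\Delta':\ \nu_\mu\in W_A,\ \ \mu\text{ visits }B,\ \ \mu\text{ selects }\cC\}\ \cap\ D(\cC,J)\ \cap\ D(\cC',J'),
\]
and the hypothesis that is $+$ exactly on $J\cup J'$.

If $\nu_\mu\in W_A$, then $\mu$ visits $A$ and leaves every child of $A$. If $A$ is not a leaf, then $\mu$ also visits one of its children. So $\mu$ visits at least one block $B$ allowed by $A$, and Lemma~\ref{lem-select} applies to every such $B$. Parts (2) and (3) of that lemma show that our sets cover $\Delta'$.

On each set, the attached hypothesis agrees with $\sigma_\mu$. On $C_B$ and on $E_B$ this is Lemma~\ref{lem-chain}, and on the remaining columns it is Lemma~\ref{lem-select}(1). So the hypothesis has loss at most $\eps/2$.

For a given $\mu$ there are at most $2$ choices of $A$, then at most $25$ of $B$, at most $3$ of $\cC$, and at most $2$ of each of $J$ and $J'$. The overlap is therefore at most $600$.

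Finally, add the open set on which the constant hypothesis $-$ has loss below $\eps$. It contains $\Delta_\cH\setminus\Delta'$. We obtain an $\eps$-accurate open cover of $\Delta_\cH$ of overlap at most $601$. Since $\eps$ was arbitrary, (F1) gives $\LR(\cH)\leq601$.
\end{proof}

\end{document}
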